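# On the Speed of Half-Quadratic Algorithms in Image Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two half-quadratic algorithms for planar image recovery in continuous variables, allowing the solution $u$ to be discontinuous. The potential belongs to a class of convex functions of linear growth that contains the minimal surface and Huber potentials. For denoising with bounded data, and for deblurring with a square-integrable kernel, the energy error of the multiplicative (lagged diffusivity) algorithm is at most $(|D^su|(\Omega)+o(1))\,n^{-1}\log n$ after $n$ steps, uniformly over initial images of bounded energy. The constant in this uniform bound is optimal for the Huber potential, and optimal within a factor of two for the minimal surface potential. In denoising with bounded data, the additive algorithm has an error of exact order $n^{-1/2}$ whenever $u$ has an edge. We also give a mesh-independent bound for a finite difference denoising scheme.

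**Key words.** image recovery, half-quadratic regularization, lagged diffusivity, iteratively reweighted least squares, functions of bounded variation

**AMS subject classifications.** 49J45, 65K10, 65N12, 94A08

**1. Introduction.** To recover an image from a blurred and noisy observation, one often minimizes the sum of a quadratic data term and a regularization term $\int_\Omega\phi(|Df|)$. The potential $\phi$ is given linear growth so that the solution can jump across edges. Half-quadratic methods reduce this minimization to a sequence of linear problems.

Two such methods appear in the work of Aubert and Vese [3]. The one they analyze is the *additive* algorithm, whose convergence they prove when the solution belongs to $H^1(\Omega)$. When they come to compute, they observe that it does not keep the gray levels within their bounds. They therefore replace one occurrence of $Df^n$ by $Df^{n+1}$ in their formula (6.2). This gives the *multiplicative* algorithm, whose convergence they leave unproved.

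We ask what this change of index does to the speed of convergence when the solution has edges, and so lies outside $H^1(\Omega)$. It turns out to double the exponent.

Let $u$ be a solution and let $\delta_n$ be the energy error after $n$ steps. We work under the hypotheses of section 2, which cover denoising with bounded data and deblurring with a square-integrable kernel. The multiplicative algorithm then satisfies

$$\delta_n\le\big(|D^su|(\Omega)+o(1)\big)\frac{\log n}{n},\tag{1.1}$$

where $D^su$ is the singular part of the gradient. If $u$ has no Cantor part, the leading constant is the integral of the contrast along the edges. For the additive algorithm, in denoising, $\delta_n$ is of exact order $n^{-1/2}$ as soon as $u$ has an edge.

Section 2 describes the model and the algorithms. Section 3 contains the main tool, an inequality for the logarithm of the auxiliary variable. In section 4 we prove (1.1), and we show that the exponent cannot be improved, for any initial image, when no solution lies in $W^{1,1}(\Omega)$. In section 5 we show that the logarithm is necessary in the worst case over initial images, and that the constant is optimal for the Huber potential. Section 6 treats the additive algorithm, and section 7 a discrete denoising problem.

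**2. The model and the two algorithms. Assumptions.** Let $\Omega\subset\mathbb R^2$ be bounded, open, and convex. Let $p\in L^2(\Omega)$ and $\lambda>0$, and let $R$ be a bounded linear operator on $L^2(\Omega)$ with $R1\neq0$. For $f\in BV(\Omega)\subset L^2(\Omega)$ we write $Df=\nabla f\,dx+D^sf$ and set $J=F+L_\phi$, where

$$F(f)=\frac\lambda2\|Rf-p\|_2^2,\qquad L_\phi(f)=\int_\Omega\phi(|\nabla f|)+|D^sf|(\Omega).\tag{2.1}$$

*Hypotheses on the potential.*

(H1) The function $\phi:\mathbb R^+\to\mathbb R^+$ is convex and of class $C^1$, with $\phi'(t)>0$ for $t>0$ and $\phi'(t)\to1$ as $t\to\infty$.

(H2) The function $\sigma(t)=t/\phi'(t)$ extends to a nondecreasing $\ell$-Lipschitz function on $\mathbb R^+$, with $\sigma(0)=\varepsilon>0$.

These are assumed throughout. The monotonicity of $\sigma$ is the usual condition that $t\mapsto\phi(\sqrt t)$ be concave. We have $\ell\ge1$ and

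$$\max(\varepsilon,t)\le\sigma(t)\le\varepsilon+\ell t,\qquad 0\le\phi'(\tau)-\phi'(t)\le\frac{\tau-t}{\varepsilon}\quad(t\le\tau).\tag{2.2}$$

The main examples, both with $\ell=1$, are the minimal surface potential used in [3] and the Huber potential:

$$\phi_M(t)=\sqrt{\varepsilon^2+t^2},\qquad 
\phi_H(t)=\begin{cases}(\varepsilon^2+t^2)/2\varepsilon,&t\le\varepsilon,\\ t,&t\ge\varepsilon.\end{cases}$$

For these, $\sigma(t)=\sqrt{\varepsilon^2+t^2}$ and $\sigma(t)=\max(\varepsilon,t)$, respectively.

The functional $J$ is convex, its sublevel sets are bounded in $BV(\Omega)$ and closed in $L^1(\Omega)$, and it has a minimizer [1], [17]. We fix a minimizer $u$ and put $\delta(f)=J(f)-J(u)$. Strong convexity of the square gives

$$\frac\lambda2\|R(f-u)\|_2^2\le\delta(f).\tag{2.3}$$

For the rates we need one more hypothesis.

(H3) The residual $R^*(Ru-p)$ belongs to $L^\infty(\Omega)$.

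If $R=I$ and $p\in L^\infty(\Omega)$, then $\|u\|_\infty\le\|p\|_\infty$ by truncation, so (H3) holds. It also holds, for every $p\in L^2(\Omega)$, if $R$ has a kernel $k$ with $\sup_y\int_\Omega k(x,y)^2dx<\infty$, since $R^*$ then maps $L^2$ into $L^\infty$. This includes Gaussian and defocus blur. In Appendix A we check that (H3) implies $u\in L^\infty(\Omega)$.

Given $f^n$, write $\sigma_n=\sigma(|Df^n|)$ and $\delta_n=\delta(f^n)$.

*The multiplicative algorithm.* Starting from $f^0\in W^{1,1}(\Omega)$, we let $f^{n+1}$ minimize

$$F(f)+\frac12\int_\Omega\frac{|Df|^2}{\sigma_n}\quad\text{over}\quad X_n=\Big\{f\in W^{1,1}(\Omega):\int_\Omega\frac{|Df|^2}{\sigma_n}<\infty\Big\}.\tag{2.4}$$

Its Euler equation is the one discretized in [3, section 6].

*The additive algorithm.* Starting from $f^0\in H^1(\Omega)$, we let $f^{n+1}$ minimize

$$F(f)+\frac1{2\varepsilon}\int_\Omega\Big|Df-\Big(1-\frac{\varepsilon}{\sigma_n}\Big)Df^n\Big|^2\quad\text{over}\quad H^1(\Omega).\tag{2.5}$$

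For $\varepsilon=1$, $\lambda=2$, and $R=I$, this is the algorithm of [3, section 5].

The two constructions go back to Geman and Reynolds [11] and Geman and Yang [12]; see also [7], [18]. In finite dimensions, the convergence of (2.4) was proved by Dobson and Vogel [10] and by Chan and Mulet [6]. Nikolova and Ng [14] compared the linear rates of the two algorithms, and Beck [4] obtained an $O(1/n)$ bound for reweighted least squares. The constants in these rates depend on the discrete problem. In function spaces, Chambolle and Lions [5] and Diening et al. [9] (the latter for the $p$-Poisson equation) truncate the weights, so that each step is uniformly elliptic. We know of no earlier rate for the unmodified iteration (2.4) that allows a discontinuous solution.

We borrow two ideas. Comparing the $n$th iterate with a solution mollified at a scale depending on $n$ is the strategy of Jacobs, Léger, Li, and Osher [13]. Chizat [8] used it to separate additive from multiplicative gradient methods on spaces of measures, obtaining $n^{-1}\log n$ for the latter when the objective has a Lipschitz gradient. A logarithmic potential for reweighted least squares was used by Straszak and Vishnoi [15], for a damped iteration with a small step. In (2.4) there is no step to reduce, and we have no uniform bound on the ratio $\sigma_{n+1}/\sigma_n$. The new point is that the resulting error term is controlled by the decrease of the energy, at exactly the scale that an edge requires.

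**3. The auxiliary variable. A logarithmic inequality.** Until the end of section 5, $f^n$ denotes the sequence (2.4).

LEMMA 3.1. *The sequence $f^n$ is well defined. The space $X_n$ contains $f^n$ and all Lipschitz functions, and*

$$\lambda\int_\Omega(Rf^{n+1}-p)Rv+\int_\Omega\frac{Df^{n+1}\cdot Dv}{\sigma_n}=0\qquad\forall v\in X_n,\tag{3.1}$$

$$\int_\Omega\frac{|Df^{n+1}-Df^n|^2}{\sigma_n}\le2(\delta_n-\delta_{n+1}).\tag{3.2}$$

*Moreover, if $J(f^0)\le E$, then $\int_\Omega\sigma_n\le M$ for all $n$, with $M=M(\phi,\Omega,E)$.*

*Proof.* If $f^n\in W^{1,1}(\Omega)$, then $\sigma_n\in L^1(\Omega)$, and

$$\|Df\|_1^2\le\int_\Omega\sigma_n\int_\Omega\frac{|Df|^2}{\sigma_n}.\tag{3.3}$$

By the Sobolev–Poincaré inequality and $R1\ne0$, the norm $(\|Rf\|_2^2+\int|Df|^2/\sigma_n)^{1/2}$ dominates the $W^{1,1}$ norm. It therefore makes $X_n$ a Hilbert space, so (2.4) has a unique solution, characterized by (3.1). The two inclusions follow from $\sigma(t)\ge\max(\varepsilon,t)$.

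Consider

$$Q(f)=F(f)+\int_\Omega\Big(\phi(|Df^n|)+\frac{|Df|^2-|Df^n|^2}{2\sigma_n}\Big).$$

By concavity of $\phi(\sqrt{\cdot})$, we have $Q\ge J$ on $X_n$, with equality at $f^n$. Since $Q$ is quadratic and minimal at $f^{n+1}$, the difference $Q(f^n)-Q(f^{n+1})$ is at least half the left-hand side of (3.2). This proves (3.2).

In particular $J(f^n)\le E$. The last assertion follows from (2.2) and $t\le2\phi(t)+C$. □

We now introduce the functions

$$A(t)=\int_0^t\phi'(r)\frac{\sigma'(r)}{\sigma(r)}\,dr,\qquad B(t)=\int_0^t\phi'(r)^2\sigma'(r)\,dr.$$

Since $0\le\phi'\le1$, they satisfy

$$0\le A\le\log(\sigma/\varepsilon),\qquad0\le B\le\sigma.\tag{3.4}$$

LEMMA 3.2. *For all $t,\tau,\gamma\ge0$,*

$$\phi(\tau)-\phi(\gamma)+\frac{\tau(\gamma-\tau)}{\sigma(t)}\le\gamma\big(A(\tau)-A(t)\big)-\big(B(\tau)-B(t)\big)+\frac{\ell^2\gamma}{\varepsilon}\,\frac{(\tau-t)^2}{\sigma(t)}.\tag{3.5}$$

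*Proof.* We have $\phi(\tau)-\phi(\gamma)\le\phi'(\tau)(\tau-\gamma)$ and $\tau=\phi'(\tau)\sigma(\tau)$. Hence the left-hand side is at most $(\gamma-\tau)q$, where

$$q=\phi'(\tau)\,\frac{\sigma(\tau)-\sigma(t)}{\sigma(t)}.$$

We first bound $\tau q$ from below:

$$\tau q=\phi'(\tau)^2\frac{\sigma(\tau)}{\sigma(t)}\big(\sigma(\tau)-\sigma(t)\big)\ge\phi'(\tau)^2\big(\sigma(\tau)-\sigma(t)\big)\ge B(\tau)-B(t).$$

The last inequality holds whatever the order of $t$ and $\tau$, because $\phi'$ and $\sigma$ are both nondecreasing.

Next we bound $q$ from above. We have

$$q-\big(A(\tau)-A(t)\big)=\frac1{\sigma(t)}\int_t^\tau\Big[\phi'(\tau)-\phi'(r)+\phi'(r)\frac{\sigma(r)-\sigma(t)}{\sigma(r)}\Big]\sigma'(r)\,dr.$$

By (2.2), the modulus of the bracket is at most $(|\tau-r|+\ell|r-t|)/\varepsilon\le\ell|\tau-t|/\varepsilon$. Since $0\le\sigma'\le\ell$, the right-hand side is at most $\ell^2(\tau-t)^2/(\varepsilon\sigma(t))$. The two bounds give (3.5). □

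For a Lipschitz function $g$, we set

$$S(g)=\int_\Omega|Dg|\log_+\frac{|Dg|}{\varepsilon}.$$

THEOREM 3.3. *For every Lipschitz function $g$ and all $0\le m<n$,*

$$(n-m)\big(\delta_n-\delta(g)\big)\le S(g)+2M+\frac{2\ell^2}{\varepsilon}\|Dg\|_\infty\,\delta_m.\tag{3.6}$$

*Proof.* Write $t_k=|Df^k|$ and $\gamma=|Dg|$. The convexity of $F$ and (3.1), with $v=f^{k+1}-g$, give

$$F(f^{k+1})-F(g)\le\int_\Omega\frac{Df^{k+1}\cdot(Dg-Df^{k+1})}{\sigma_k}\le\int_\Omega\frac{t_{k+1}(\gamma-t_{k+1})}{\sigma_k}.$$

We add the regularization terms and apply (3.5) with $t=t_k$ and $\tau=t_{k+1}$. Using (3.2) for the last term, we obtain

$$\begin{aligned}\delta_{k+1}-\delta(g)\le{}&\int_\Omega\gamma\big(A(t_{k+1})-A(t_k)\big)-\int_\Omega\big(B(t_{k+1})-B(t_k)\big)\\&+\frac{2\ell^2}\varepsilon\|\gamma\|_\infty(\delta_k-\delta_{k+1}).\end{aligned}$$

All three terms telescope. Sum over $m\le k<n$, and use (3.4) and the monotonicity of $\delta_k$:

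$$(n-m)\big(\delta_n-\delta(g)\big)\le\int_\Omega\gamma\log\frac{\sigma_n}\varepsilon+\int_\Omega\sigma_m+\frac{2\ell^2}\varepsilon\|\gamma\|_\infty\delta_m.$$

Finally, $\gamma\log(\sigma_n/\gamma)\le\sigma_n$, so the first integral is at most $S(g)+M$. □

*Remark.* The last term of (3.6) contains $\delta_m$ and not the initial error. This allows us to use comparison images with slopes of order $n$, that is, with edges of width $1/n$.

**4. Convergence of the multiplicative algorithm.** We first construct the comparison images. Fix a probability density $\rho\in C_c^\infty(\Omega)$. For $0<h\le\frac12$, let

$$g_h(x)=\int_\Omega u\big((1-h)x+hy\big)\rho(y)\,dy,$$

which makes sense because $\Omega$ is convex.

LEMMA 4.1. *The function $g_h$ is Lipschitz, and $\delta(g_h)\to0$ as $h\to0$. Under* (H3), *we also have*

$$\delta(g_h)\le Ch,\qquad\|Dg_h\|_1\le C,\qquad\|Dg_h\|_\infty\le\frac Ch,\tag{4.1}$$

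$$\limsup_{h\to0}\frac{S(g_h)}{\log(1/h)}\le|D^su|(\Omega).\tag{4.2}$$

*Proof.* Let $\psi\ge0$ be convex and nondecreasing, with slope $1$ at infinity, and define $L_\psi$ as in (2.1). By a change of variables, each function $x\mapsto u((1-h)x+hy)$ has energy $L_\psi$ at most $(1-h)^{-2}L_\psi(u)$. Jensen's inequality then gives

$$L_\psi(g_h)\le(1-h)^{-2}L_\psi(u).\tag{4.3}$$

The formula

$$g_h(x)=h^{-2}\int_\Omega u(y)\,\rho\Big(\frac{y-(1-h)x}h\Big)dy$$

shows that $g_h$ is Lipschitz, and that $\|Dg_h\|_\infty\le\|u\|_\infty\|D\rho\|_1/h$ when $u$ is bounded. Since $g_h\to u$ in $L^2(\Omega)$, inequality (4.3) with $\psi=\phi$ gives $\delta(g_h)\to0$.

Assume now (H3), so that $u$ is bounded. Integrating along the segments from $x$ to $(1-h)x+hy$, first for smooth functions and then by approximation, we get $\|g_h-u\|_1\le Ch\,|Du|(\Omega)$. Therefore

$$F(g_h)-F(u)=\lambda\int_\Omega R^*(Ru-p)\,(g_h-u)+\frac\lambda2\|R(g_h-u)\|_2^2\le C\|g_h-u\|_1\le Ch.$$

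Together with (4.3) for $\psi=\phi$ and $\psi(t)=t$, this proves (4.1).

For $T>0$ and $\gamma=|Dg_h|$, we have

$$\gamma\log_+\frac\gamma\varepsilon\le\frac{T\gamma}\varepsilon+(\gamma-T)_+\log_+\frac C{\varepsilon h}.$$

By (4.3) with $\psi(t)=(t-T)_+$, the upper limit in (4.2) is at most $\int_\Omega(|\nabla u|-T)_++|D^su|(\Omega)$. We conclude by letting $T\to\infty$. □

For $E>J(u)$, we denote the worst error after $n$ steps by

$$\Delta_n(E)=\sup\big\{\delta_n:\ f^0\in W^{1,1}(\Omega),\ J(f^0)\le E\big\}.$$

THEOREM 4.2. *Assume* (H1) *and* (H2), *and let $E>J(u)$.*

i) *We have $\Delta_n(E)\to0$. Each sequence $f^n$ is bounded in $BV(\Omega)$, and all its $L^1$ cluster points minimize $J$.*

ii) *If* (H3) *also holds, then*

$$\limsup_{n\to\infty}\frac n{\log n}\,\Delta_n(E)\le|D^su|(\Omega).\tag{4.4}$$

*Proof.* We write $\Delta_n$ for $\Delta_n(E)$, and note that $\Delta_n\le E$. Taking $m=0$ in (3.6), we get $\limsup\Delta_n\le\delta(g_h)$ for each $h$. Lemma 4.1 and the properties of the sublevel sets of $J$ then give i).

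To prove ii), let $K\ge2$ and $n\ge2K$, and take $g=g_{K/n}$ in (3.6). By (4.1),

$$(n-m)\Delta_n\le C_*K+S(g_{K/n})+2M+\frac{C_*n}K\,\Delta_m,\tag{4.5}$$

where $C_*$ does not depend on $K$, $m$, or $n$. Put $x_n=n\Delta_n/\log n$ for $n\ge2$.

We first show that $x_n$ is bounded. Choose $K=\max(2,12C_*)$ and $m=\lfloor n/2\rfloor$. Since $S(g_{K/n})\le C\log n$, inequality (4.5) gives

$$\Delta_n\le\frac16\Delta_{\lfloor n/2\rfloor}+C\,\frac{\log n}n.$$

As $n\le3\lfloor n/2\rfloor$, it follows that $x_n\le\frac12x_{\lfloor n/2\rfloor}+C$ for $n\ge2K$. Hence $\bar x=\limsup x_n$ is finite.

Now let $K\ge2$ be arbitrary, and take $m=\lfloor\theta n\rfloor$ with $0<\theta<1$. Dividing (4.5) by $\log n$ and using (4.2), we obtain

$$(1-\theta)\,\bar x\le|D^su|(\Omega)+\frac{C_*}{K\theta}\,\bar x.$$

Letting $K\to\infty$ and then $\theta\to0$ gives (4.4). □

The next result shows that a singular part in $Du$ always limits the speed.

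THEOREM 4.3. *Assume* (H1) *and* (H2), *and suppose that no minimizer of $J$ belongs to $W^{1,1}(\Omega)$. Then, for every $f^0\in W^{1,1}(\Omega)$,*

$$\sum_{n\ge1}\sqrt{\delta_n/n}=\infty.$$

*In particular, for each $\eta>0$ we have $\delta_n\ge n^{-1}(\log n)^{-2-\eta}$ for infinitely many $n$.*

*Proof.* By (3.2), (3.3), and the Cauchy–Schwarz inequality,

$$\sum_{k=m}^{2m-1}\|Df^{k+1}-Df^k\|_1\le\sum_{k=m}^{2m-1}\sqrt{2M(\delta_k-\delta_{k+1})}\le\sqrt{2Mm\,\delta_m}.$$

Suppose that the series converges. Its terms are nonincreasing, so Cauchy's condensation test gives $\sum_i(2^i\delta_{2^i})^{1/2}<\infty$. Then $Df^n$ converges in $L^1(\Omega)^2$. By Theorem 4.2 i), a cluster point of $f^n$ is a minimizer that belongs to $W^{1,1}(\Omega)$, which is a contradiction. □

*Remarks.*

(1) For $R=I$ and bounded $p$, (2.3) and (4.4) give $\|f^n-u\|_2=O(\sqrt{\log n/n})$.

(2) If (H3) holds and $u\in W^{1,1}(\Omega)$, then (4.4) says that $\delta_n=o(n^{-1}\log n)$.

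**5. Optimality of the estimate.** The logarithm in (4.4) is needed because the algorithm is slow to correct a misplaced edge. If a sharp edge lies at distance $d$ from its correct position, then $\sigma_n$ grows at the correct position by a factor of about $1+Cd$ per step. It has to reach the size $1/d$, and until then the error remains of order $d$. We now make this precise.

THEOREM 5.1. *Let $\varepsilon=1$. Suppose that either $\phi=\phi_H$ and $0<\theta<1$, or $\phi=\phi_M$ and $0<\theta<\frac12$. There is a denoising problem on a rectangle, with bounded data and $|D^su|(\Omega)=1$, such that for every $E>J(u)$,*

$$\Delta_n(E)\ge\theta\,\frac{\log n}n\qquad\text{for all large }n.$$

We take $\Omega=(-1,1)\times(0,1)$, $R=I$, and $0<\lambda\le1$; the value of $\lambda$ will be chosen at the end. The conjugates of the even extensions of the two potentials are

$$\phi_H^*(z)=\frac{z^2-1}2,\qquad\phi_M^*(z)=-\sqrt{1-z^2}\qquad(|z|\le1).$$

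Let $z(x)=1-|x|$. Let $u$ be the odd function of $x$ that has a jump of height $1$ at the origin and the derivative $u'=(\phi^*)'(z)$ elsewhere. In both cases $0\le u'\le\sigma(u')\le|x|^{-1/2}$, and for $\phi_H$ we have $\sigma(u')=1$. The function $u$ does not depend on $\lambda$. We define

$$p=u+\lambda^{-1}\operatorname{sgn}x,\qquad\text{so that}\qquad z'=\lambda(u-p).$$

We have $z(\pm1)=0$, $z(0)=1$, and $\phi(u')+\phi^*(z)=zu'$. An integration by parts therefore gives, for $f\in W^{1,1}(\Omega)$,

$$J(f)-J(u)=\frac\lambda2\|f-u\|_2^2+\int_\Omega\big(\phi(|Df|)+\phi^*(z)-z\,\partial_xf\big)\ge0.\tag{5.1}$$

By Lemma 4.1, the infimum of $J$ over $W^{1,1}(\Omega)$ equals its minimum over $BV(\Omega)$. So $u$ is the minimizer.

If $f^k$ depends only on $x$, then so does $f^{k+1}$, because averaging in the second variable does not increase (2.4). From now on all functions depend only on $x\in(-1,1)$.

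LEMMA 5.2. *As $r\to0$, uniformly in $f\in W^{1,1}(-1,1)$,*

$$\delta(f)+\frac r{1-r}\int_{-r}^r|f'|\ge r-o(r).\tag{5.2}$$

*Proof.* Let $\hat z=\min(1,z/(1-r))$. The function $z/(1-r)$ exceeds $1$ only on $(-r,r)$, and there by at most $r/(1-r)$. Young's inequality thus gives

$$\phi(|f'|)\ge\hat zf'-\phi^*(\hat z)\ge\frac{zf'}{1-r}-\phi^*(\hat z)-\frac r{1-r}|f'|\,\mathbf 1_{(-r,r)}.$$

By (5.1), the left-hand side of (5.2) is at least

$$\frac\lambda2\|f-u\|_2^2+\frac r{1-r}\int zf'-\int\big(\phi^*(\hat z)-\phi^*(z)\big).\tag{5.3}$$

For the middle term, we have

$$\int zf'=1+\int zu'-\int z'(f-u)\ge1+\int zu'-\sqrt2\,\|f-u\|_2.$$

The two terms containing $\|f-u\|_2$ then have a sum at least $-r^2/(\lambda(1-r)^2)$.

The quotient $(\phi^*(\hat z)-\phi^*(z))/r$ tends to $zu'$ for $x\ne0$. By the explicit formulas for $\phi^*$, it is bounded by $4|x|^{-1/2}$ when $r\le\frac12$. So the last integral in (5.3) equals $r\int zu'+o(r)$, and (5.2) follows. □

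*Proof of Theorem* 5.1. Let $d>0$ be small. We define $f^0$ by removing the jump of $u$ and replacing it with a linear ramp of height $1$ on $(d,(1+\lambda)d)$. Then

$$0\le u-f^0\le\mathbf 1_{(0,(1+\lambda)d)},$$

and $L_\phi(f^0)\le L_\phi(u)$ because $\phi$ is $1$-Lipschitz. Hence, for all $k$,

$$\delta_k\le\delta_0\le(1+\lambda)(1+\lambda/2)\,d\le(1+2\lambda)\,d.\tag{5.4}$$

In particular, $J(f^0)\le E$ for small $d$, and $f^k\to u$ in $L^2$ as $d\to0$, uniformly in $k$. All the estimates below hold for $d$ small enough, depending on $\lambda$ but not on $k$.

*Step 1: part of the transition stays near the origin.* Put $r=(1+3\lambda)d$ and $I=(-r,r)$. From (5.2) and (5.4), and since $\lambda/(1+3\lambda)\ge\lambda/4$,

$$\int_I\sigma_k\ge\int_I|(f^k)'|\ge\frac\lambda5\qquad\forall k\ge0.\tag{5.5}$$

*Step 2: the flux is almost constant on $I$.* For $k\ge1$, let $z_k=(f^k)'/\sigma_{k-1}$. By (3.1), we have $z_k(\pm1)=0$ and

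$$(z_k-z)'=\lambda(f^k-u).$$

Thus $z_k\to z$ uniformly as $d\to0$, and $z_k\ge1/(1+\lambda)$ on $I$.

Since $t\le\phi(t)$ and $F(f^k)-F(u)\ge-\|f^k-u\|_1$, we have

$$\int|(f^k)'|\le L_\phi(u)+\delta_k+\|f^k-u\|_1.$$

Therefore $\|f^k-u\|_\infty\le C_0:=2L_\phi(u)+1$, a constant independent of $\lambda$. For $x,x'\in I$, it follows that $z_k(x)-z_k(x')\le(1+2C_0\lambda)r$, and hence

$$z_k(x)\le e^{\mu d}z_k(x'),\qquad\mu=(1+\lambda)(1+3\lambda)(1+2C_0\lambda).\tag{5.6}$$

We now fix $\lambda$ so small that $\mu\theta<1$ in the case of $\phi_H$, and $\mu\theta<\frac12$ in the case of $\phi_M$.

*Step 3: growth of the auxiliary variable.* On $I$, the algorithm reads

$$\sigma_k=\sigma(z_k\sigma_{k-1})\ge z_k\sigma_{k-1}.\tag{5.7}$$

Let $P_{k,n}=z_{k+1}\cdots z_n$ for $0\le k<n$, and $P_{n,n}=1$. By (5.5)–(5.7), for each $x\in I$,

$$M\ge\int_I\sigma_n\ge\int_IP_{k,n}\,\sigma_k\ge\frac\lambda5\,e^{-\mu dn}P_{k,n}(x).$$

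So $P_{k,n}\le Ce^{\mu dn}$ on $I$, with $C$ independent of $k$, $n$, and $d$.

The recursion (5.7) can be solved explicitly:

$$\sigma_n=\max\Big(\sigma_0P_{0,n},\ \max_{1\le k\le n}P_{k,n}\Big)\quad\text{for }\phi_H,\qquad
\sigma_n^2=\sigma_0^2P_{0,n}^2+\sum_{k=1}^nP_{k,n}^2\quad\text{for }\phi_M.$$

On $(-d,d)$ we have $\sigma_0=\sigma(u')$. Consequently,

$$\int_{-d}^d\sigma_n\le\begin{cases}C\,d\,e^{\mu dn}&\text{for }\phi_H,\\ C\,(\sqrt d+d\sqrt n)\,e^{\mu dn}&\text{for }\phi_M.\end{cases}\tag{5.8}$$

*Step 4: conclusion.* Choose $\theta'>\theta$ such that $\mu\theta'<1$ for $\phi_H$, and $\mu\theta'<\frac12$ for $\phi_M$. For each large $n$, take $d=\theta'n^{-1}\log n$. Then $e^{\mu dn}=n^{\mu\theta'}$, and the right-hand side of (5.8) tends to $0$. Since $|(f^n)'|\le\sigma_n$, Lemma 5.2 with $r=d$ gives

$$\delta_n\ge(1-o(1))\,d\ge\theta\,\frac{\log n}n$$

for large $n$. □

*Remark.* The initial image in this proof depends on $n$, as the definition of $\Delta_n(E)$ permits. We do not know whether, under (H3), the logarithm can always be removed for a fixed smooth initial image.

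**6. Comparison with the additive algorithm.** In this section $f^n$ denotes the sequence (2.5). The upper bound below is a direct application of the method of [13]. What matters for the comparison is that it is attained for every solution with an edge and for every initial image.

THEOREM 6.1. *Assume* (H1) *and* (H2). *Let $R=I$, $p\in L^\infty(\Omega)$, and $f^0\in H^1(\Omega)$, and suppose that the jump set of $u$ has positive length. Then there are constants $c,C>0$ such that, for all large $n$,*

$$\frac c{\sqrt n}\le\frac\lambda2\|f^n-u\|_2^2\le\delta_n\le\frac C{\sqrt n},\qquad c\sqrt n\le\|Df^n\|_2^2\le C\sqrt n.$$

*Proof.* Up to an additive constant, the functional minimized by $f^{k+1}$ is

$$Q(f)=F(f)+\int_\Omega\Big(\phi(|Df^k|)+\frac{Df^k\cdot D(f-f^k)}{\sigma_k}+\frac{|D(f-f^k)|^2}{2\varepsilon}\Big).$$

By (2.2), the functions $\phi(|\xi|)$ and $|\xi|^2/2\varepsilon-\phi(|\xi|)$ are convex on $\mathbb R^2$. Hence

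$$J(f)\le Q(f)\le J(f)+\frac1{2\varepsilon}\|D(f-f^k)\|_2^2.$$

Since $Q$ is quadratic and minimal at $f^{k+1}$, we deduce that, for $g\in H^1(\Omega)$,

$$\delta_{k+1}+\frac1{2\varepsilon}\|D(f^{k+1}-g)\|_2^2\le\delta(g)+\frac1{2\varepsilon}\|D(f^k-g)\|_2^2.$$

The choice $g=f^k$ shows that $\delta_k$ is nonincreasing. Summing over $k<n$ then gives

$$n\delta_n+\frac1{2\varepsilon}\|D(f^n-g)\|_2^2\le n\,\delta(g)+\frac1{2\varepsilon}\|D(f^0-g)\|_2^2.$$

Take $g=g_h$ with $h=\frac12n^{-1/2}$. By (4.1), $\|Dg_h\|_2^2\le\|Dg_h\|_1\|Dg_h\|_\infty\le C/h$. So the right-hand side is at most $C\sqrt n$, and both upper bounds follow.

For the lower bounds we use the slicing theorem for $BV$ functions [2, Theorem 3.108]. There is a coordinate direction $e$ and a set of lines parallel to $e$, of positive measure, on each of which $u$ has a jump. On a line carrying a jump of height $j$,

$$\liminf_{r\to0}\frac1r\int|u(x+re)-u(x)|^2\ge j^2.$$

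By Fatou's lemma, there is $c_0>0$ such that, for all small $r$,

$$c_0r\le\int_{\Omega\cap(\Omega-re)}|u(x+re)-u(x)|^2dx\le8\|f^n-u\|_2^2+2r^2\|Df^n\|_2^2.$$

Take $r=an^{-1/2}$. For small $a$, the last term is at most $c_0r/2$, which gives the lower bound on $\|f^n-u\|_2^2$. For large $a$, the term $8\|f^n-u\|_2^2$ is at most $c_0r/2$, which gives the lower bound on $\|Df^n\|_2^2$. □

*Remarks.*

(1) In the situation of Theorem 6.1, reaching an energy error $\eta$ takes of the order of $\eta^{-2}$ additive steps, against $O(\eta^{-1}\log\eta^{-1})$ multiplicative steps. This compares numbers of linear problems; those of the additive algorithm have constant coefficients and are cheaper to solve.

(2) The additive iterates are unbounded in $H^1(\Omega)$. An argument based on an $H^1$ bound, such as the proof of [3, Theorem 5.4], therefore cannot be extended to solutions with edges.

**7. The discrete problem.** We now consider an $N\times N$ periodic grid on the unit square. Here $D$ denotes the vector of forward differences multiplied by $N$, and integrals are sums multiplied by $N^{-2}$. With these conventions, $J$, its minimizer $u$, and the algorithm (2.4) are defined as before. Lemma 3.1 and Theorem 3.3 hold with the same proofs.

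THEOREM 7.1. *Let $R=I$ and $0\le p\le1$, and let $\phi$ be $\phi_M$ or $\phi_H$, with $0<\varepsilon\le1$. If $J(f^0)\le E$, the discrete multiplicative algorithm satisfies*

$$\delta_n\le C\,\frac{\log n+\varepsilon^{-1}}n\qquad\forall n\ge1,$$

*where $C$ depends only on $\lambda$ and $E$, and in particular not on $N$ or $\varepsilon$.*

*Proof.* Here $\ell=1$, and we may take $M=1+E$. By truncation $0\le u\le1$, and $\|Du\|_1\le J(u)\le E$.

For $0<h\le1$, let $g$ be the moving average of $u$ over blocks of $k\times k$ pixels, where $k=\lceil hN\rceil$. By Jensen's inequality, $L_\phi(g)\le L_\phi(u)$ and $\|Dg\|_1\le E$. Moreover,

$$\|g-u\|_1\le\frac{2(k-1)}N\|Du\|_1\le2Eh,\qquad\|Dg\|_\infty\le\frac{\sqrt2\,N}k\le\frac{\sqrt2}h.$$

Hence $\delta(g)\le2\lambda Eh$ and $S(g)\le E\log(\sqrt2/(\varepsilon h))$.

Let $n\ge2$, $m=\lfloor n/2\rfloor$, and $h=36/(\varepsilon n)$. If $h\le1$, then (3.6) and $4\sqrt2/36<1/6$ give

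$$\delta_n\le\frac16\,\delta_m+C\,\frac{\log n+\varepsilon^{-1}}n.$$

If $h>1$, the same inequality holds because $\delta_n\le E\le Eh$. The sequence $y_n=n\delta_n/(\log n+\varepsilon^{-1})$ thus satisfies $y_1\le E$ and $y_n\le\frac12y_{\lfloor n/2\rfloor}+C$. It is therefore bounded by $\max(E,2C)$. □

*Remarks.*

(1) For $f^0=0$ we may take $E=1+\lambda/2$. The usual choice $f^0=p$ can have an energy of order $N$, but this costs little. Comparing $f^{n+1}$ with $0$ in (2.4) and using (3.3), we find
$$F(f^{n+1})\le\frac\lambda2,\qquad\int\sigma_{n+1}\le1+\Big(\lambda\int\sigma_n\Big)^{1/2}.$$
After $O(\log\log N)$ steps, the energy is therefore bounded in terms of $\lambda$ alone.

(2) Theorem 7.1 concerns the variational discretization. The scheme (6.1) of [3] evaluates the weights with a minmod limiter, and our proof does not apply to it.

**Appendix A.** We show that (H3) implies $u\in L^\infty(\Omega)$, by the classical truncation argument of Stampacchia [16].

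Put $\zeta=\lambda R^*(Ru-p)$. By convexity, $u$ also minimizes $f\mapsto L_\phi(f)+\int_\Omega\zeta f$. For $k\in\mathbb R$, let

$$w=(u-k)_+,\qquad a(k)=|\{u>k\}|,\qquad y(k)=\|w\|_1.$$

Comparing $u$ with $\min(u,k)$, we get

$$\int_{\{u>k\}}\big(\phi(|\nabla u|)-\phi(0)\big)+|D^sw|(\Omega)\le\|\zeta\|_\infty\,y(k).$$

Since $\phi(t)-\phi(0)\ge t/2-C$, it follows that $|Dw|(\Omega)\le C(a+y)$.

When $a\le|\Omega|/2$, the Sobolev–Poincaré inequality gives

$$y\le a^{1/2}\|w\|_2\le Ca^{1/2}|Dw|(\Omega)\le Ca^{1/2}(a+y).$$

As $a(k)\to0$, we obtain $y\le Ca^{3/2}$ for large $k$. But $y'=-a$ almost everywhere, so $y'\le-cy^{2/3}$, and $y$ vanishes for some finite $k$. Thus $u$ is bounded above. The same argument applies to $-u$.

**REFERENCES**

[1] R. Acar and C. R. Vogel, *Analysis of bounded variation penalty methods for ill-posed problems*, Inverse Problems, 10 (1994), pp. 1217–1229.

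[2] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, Oxford, 2000.

[3] G. Aubert and L. Vese, *A variational method in image recovery*, SIAM J. Numer. Anal., 34 (1997), pp. 1948–1979.

[4] A. Beck, *On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes*, SIAM J. Optim., 25 (2015), pp. 185–209.

[5] A. Chambolle and P.-L. Lions, *Image recovery via total variation minimization and related problems*, Numer. Math., 76 (1997), pp. 167–188.

[6] T. F. Chan and P. Mulet, *On the convergence of the lagged diffusivity fixed point method in total variation image restoration*, SIAM J. Numer. Anal., 36 (1999), pp. 354–367.

[7] P. Charbonnier, L. Blanc-Féraud, G. Aubert, and M. Barlaud, *Deterministic edge-preserving regularization in computed imaging*, IEEE Trans. Image Process., 6 (1997), pp. 298–311.

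[8] L. Chizat, *Convergence rates of gradient methods for convex optimization in the space of measures*, Open J. Math. Optim., 3 (2022); arXiv:2105.08368.

[9] L. Diening, M. Fornasier, R. Tomasi, and M. Wank, *A relaxed Kačanov iteration for the $p$-Poisson problem*, Numer. Math., 145 (2020), pp. 1–34.

[10] D. C. Dobson and C. R. Vogel, *Convergence of an iterative method for total variation denoising*, SIAM J. Numer. Anal., 34 (1997), pp. 1779–1791.

[11] D. Geman and G. Reynolds, *Constrained restoration and the recovery of discontinuities*, IEEE Trans. Pattern Anal. Machine Intell., 14 (1992), pp. 367–383.

[12] D. Geman and C. Yang, *Nonlinear image recovery with half-quadratic regularization*, IEEE Trans. Image Process., 4 (1995), pp. 932–946.

[13] M. Jacobs, F. Léger, W. Li, and S. Osher, *Solving large-scale optimization problems with a convergence rate independent of grid size*, SIAM J. Numer. Anal., 57 (2019), pp. 1100–1123.

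[14] M. Nikolova and M. K. Ng, *Analysis of half-quadratic minimization methods for signal and image recovery*, SIAM J. Sci. Comput., 27 (2005), pp. 937–966.

[15] D. Straszak and N. K. Vishnoi, *Iteratively reweighted least squares and slime mold dynamics: connection and convergence*, Math. Program., 194 (2022), pp. 685–717.

[16] G. Stampacchia, *Équations elliptiques du second ordre à coefficients discontinus*, Presses de l'Université de Montréal, Montréal, 1966.

[17] L. Vese, *A study in the BV space of a denoising-deblurring variational problem*, Appl. Math. Optim., 44 (2001), pp. 131–161.

[18] C. R. Vogel and M. E. Oman, *Iterative methods for total variation denoising*, SIAM J. Sci. Comput., 17 (1996), pp. 227–238.
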